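\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\infn}[1]{\left\|#1\right\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Accelerating Value Iteration with Sketching:\\ The Optimal Rate of Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Ryu showed that anchoring gives value iteration the optimal rate on the Bellman error among methods that satisfy a span condition. We determine the optimal rate of policy evaluation without this condition. Let $n$ be the number of states, $\gamma\in[1/2,1)$ the discount factor, and $\ell=\log_2(n/(1-\gamma))$. We present a randomized method, called Sk-VI, that reduces the Bellman error by a factor of $(\poly(\ell)/\sqrt k)^k$ with $k\ge\poly(\ell)$ evaluations of the Bellman consistency operator. It applies to every Markov chain, accesses the chain only through the operator, and performs additional work nearly linear in $n$. We also prove that, for $n\ge Ck$, no randomized method can guarantee a factor below $(c/\sqrt{k\log k})^{k+2}$. The optimal rate is therefore superlinear: it is $k^{-(1/2+o(1))k}$ whenever $n\ge Ck$ and $\ell=k^{o(1)}$. Finally, we extend the method to $\gamma=1$ and to inexact evaluations.
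\end{abstract}

\section{Introduction}

Value Iteration (VI) solves the Bellman equation by repeatedly evaluating the Bellman operator $T$, and each evaluation shrinks the error by the discount factor $\gamma$. This is slow when $\gamma\approx1$, so one would like to know how small the Bellman error can be made with $k$ evaluations. Lee and Ryu \cite{LR} answered this question for methods that satisfy the \emph{span condition}
\[
U^i\in U^0+\spn\{TU^0-U^0,\dots,TU^{i-1}-U^{i-1}\}.
\]
They constructed a Markov chain on which all such methods have
\begin{equation}\label{eq:span}
\infn{TU^k-U^k}\ge\frac{\gamma^k}{\sum_{i=0}^k\gamma^i}\infn{U^0-U^\star},
\end{equation}
and they matched this bound up to a constant with Anchored VI. They left open whether a method that violates the span condition can be faster. More generally, \eqref{eq:span} does not tell us the optimal rate over all methods, or whether an efficient method attains it.

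\paragraph{Contribution.}
We answer these questions for the Bellman consistency operator, the setup in which \eqref{eq:span} was proved. Our method, Sk-VI, spends a small part of its evaluations on learning a sparse Markov chain, which it then uses as a preconditioner. Once $k$ exceeds a polylogarithmic threshold, it has the rate $(\poly(\ell)/\sqrt k)^k$, where $\ell=\log_2(n/(1-\gamma))$. A lower bound for all randomized methods shows that the exponent $1/2$ of $k$ is exact. The additional arithmetic is nearly linear in the number of states $n$, even when the transition matrix is dense. The main tool is a geometric inequality: in any Markov chain, any collection of value functions is locally close to having dimension $O(\log n)$.

\subsection{Notations and preliminaries}

\paragraph{Policy evaluation.}
For a finite Markov decision process (MDP) and a fixed policy, the Bellman consistency operator is
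\[
TU=r+\gamma PU,\qquad U\in\R^n,
\]
where $P$ is row-stochastic. Here $n=|\mathcal S|$ for $V$-functions and $n=|\mathcal S||\mathcal A|$ for $Q$-functions. We call the $n\ge2$ coordinates states in both cases, and we write $U^\star$ for a fixed point. Except in Sections~\ref{sec:one} and \ref{sec:lower}, we assume $1/2\le\gamma<1$ and write
\[
H=\frac1{1-\gamma},\qquad \ell=\log_2(nH),\qquad K=(nH)^6,\qquad L=I-\gamma P,\qquad G=L^{-1}.
\]

\paragraph{Oracle model.}
A method knows $n$, $\gamma$, and an initial point $U^0$, and it may evaluate $T$ at points of its choice. After evaluating $T0$, it obtains a \emph{product} $Px=(Tx-T0)/\gamma$ with one evaluation. It has no access to the entries of $P$, to $P^\top$, or to sampled transitions. We count other work in \emph{operations}: real arithmetic, square roots, comparisons, and draws from standard distributions.

\paragraph{Conventions.}
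The letters $c,C$ denote positive universal constants, and $\poly(\ell)$ denotes a quantity bounded by $C\ell^C$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $X_s$ for row $s$ of a matrix $X$, and $|X|$ for the entrywise absolute value. For matrices, $\infn{\cdot}$ is the largest absolute row sum. Inequalities between vectors are entrywise.

\subsection{Prior works}

\paragraph{Acceleration.}
Momentum accelerates VI under reversibility or conditions on the spectrum \cite{GG,AGQS}. Anchoring needs no such conditions \cite{LR}, and its sharp analysis in normed spaces is developed in \cite{CC,BCL}. These methods satisfy the span condition. If sampled transitions are also available, Jin, Karmarkar, Sidford, and Wang \cite{JKSW} solve discounted MDPs with $\tilde O(\alpha H)$ products and $\tilde O(\alpha^{-2})$ samples per state-action pair, for $1/H\le\alpha<1$.

\paragraph{Approximate models.}
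The outer iteration of Sk-VI is Operator Splitting VI \cite{RWGF}, a form of preconditioned Richardson iteration. Its standard sup-norm guarantee requires a model $\hat P$ with $\gamma\|P-\hat P\|_\infty<1-\gamma$. For our models this distance can be close to $2$. Fitting a model to test functions is the idea behind value equivalence \cite{GBSS} and bootstrap algebraic multigrid \cite{BBKL}. We identify test functions and a fitting procedure that provably work for every chain.

\paragraph{Linear system solvers.}
Given the entries of $P$, the solver of Cohen et al.\ \cite{CKK,CKP} evaluates a policy in time nearly linear in the number of nonzero entries. We apply it to our sparse models, and we borrow from \cite{CKP} the idea of gradually decreasing the diagonal dominance. Jambulapati et al.\ \cite{JLM} recover preconditioners for symmetric Laplacian-like matrices from matrix-vector products in $\tilde O(n^2)$ time.

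\paragraph{Sketching and geometry.}
We use Cauchy sketches in the manner of Sohler and Woodruff \cite{SW}, a vector-valued variant of the perfect $\ell_1$ sampling of Jayaram and Woodruff \cite{JW}, and calibration weights from survey sampling \cite{DS}. Our geometric inequality starts from power diagrams with prescribed masses \cite{AHA}. Gaussian power diagrams also appear in recent work on Talagrand's convexity conjecture \cite{HST}.

\paragraph{Complexity lower bound.}
The lower bounds for VI in \cite{GG,LR} assume the span condition. For general linear systems, Derezi\'nski, Epperly, and Meyer \cite{DEM} proved that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products at condition number $\kappa$, and $\Omega(n)$ products without the transpose. Our upper bound shows that Bellman equations escape both barriers. Our lower bound uses the hidden Gaussian matrix technique of \cite{SER}.

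\section{Sketched Value Iteration}\label{sec:main}

The \emph{Sketched Value Iteration} first computes a sparse stochastic matrix $\hat P$, which we call the \emph{model}, from products with $P$. It then iterates
\begin{equation}\tag{Sk-VI}\label{eq:skvi}
U^{j+1}=U^j+(I-\gamma\hat P)^{-1}(TU^j-U^j)
\end{equation}
for $j=0,1,\dots$. Each iteration takes one evaluation of $T$ and one sparse linear solve, which may be approximate. With exact solves, the Bellman residuals satisfy
\[
TU^{j+1}-U^{j+1}=E\,(TU^j-U^j),\qquad E=I-L(I-\gamma\hat P)^{-1}.
\]

\subsection{Accelerated rate for Bellman consistency operator}

\begin{theorem}\label{thm:rate}
There is $\Lambda_1=\poly(\ell)$ such that the following holds for every Bellman consistency operator $T$ with $1/2\le\gamma<1$ and every $U^0$. Given $k\ge\Lambda_1^2$, Sk-VI uses at most $k$ evaluations of $T$, including those spent on the model, and $nk^2\poly(\ell)$ operations. With probability at least $0.9$, its output $U$ satisfies
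\[
\max\big\{\infn{TU-U},\ \infn{U-U^\star}\big\}\le\left(\frac{\Lambda_1}{\sqrt k}\right)^{k}\infn{U^0-U^\star}.
\]
\end{theorem}

In particular, relative accuracy $\varepsilon$ costs at most $\poly(\ell)+\log_2(1/\varepsilon)$ evaluations and $n\log^{O(1)}(nH/\varepsilon)$ operations. When $P$ is dense but can be applied in nearly linear time, as for many convolution and Kronecker-structured chains, the total time is nearly linear in $n$. A solver that reads all entries needs time $n^2$ on such chains.

\subsection{Construction of the model}

Theorem~\ref{thm:rate} follows from the next result with $N\approx k/\poly(\ell)$. The model does not depend on the reward, so it can be reused for any number of rewards.

\begin{theorem}\label{thm:model}
There is $\Lambda=\poly(\ell)$ such that the following holds for every stochastic $P$ and every integer $N\ge16\Lambda^2$. With at most $\Lambda N$ evaluations and $n\Lambda N$ operations, one can compute, with probability at least $0.95$, a stochastic matrix $\hat P$ with at most $\Lambda N$ nonzero entries per row and
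\[
\infn{E^j}\le K\left(\frac{\Lambda}{\sqrt N}\right)^j\qquad\text{for }j=0,1,\dots.
\]
\end{theorem}

The construction has three steps. In the first two, we suppose that systems in $L$ can already be solved.
\begin{enumerate}
\item \emph{Probes.} Compute the value functions of $\poly(\ell)$ random rewards with suitably scaled Cauchy entries. Collect them, together with $\one$, as the columns of a matrix $F$.
\item \emph{Sampling.} Use random products with $P$ to draw sparse stochastic matrices $P^{(1)},\dots,P^{(N)}$ that are independent, nearly unbiased, and satisfy $P^{(i)}F=PF$ exactly. Let $\hat P$ be their average.
\item \emph{Doubling the horizon.} Start from $\gamma=1/2$, where VI is a fast solver. A model for one horizon gives a solver for twice that horizon, which is used to build the next model. The old model is then discarded, so the costs of the $O(\log H)$ stages add.
\end{enumerate}

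We outline the analysis here and give the full proof in Appendix~\ref{app:main}.

\begin{proof}[Proof outline of Theorem~\ref{thm:model}]
Let $\mu^\top=(1-\gamma)\one^\top G/n$ be the discounted occupancy measure from a uniform start. Let $X=GY$ be any matrix of value functions. The key inequality states that there are subspaces $W_s$ of dimension $O(\log n)$ with
\[
\sum_s\mu_s\sum_jP_{sj}\dist(X_j,W_s)\le C\sqrt{\log n}\,\sum_s\mu_s\|Y_s\|.
\]
The right-hand side has the scale of the rewards $Y$, although $X$ can be $H$ times larger. To prove the inequality, we divide Gaussian space into convex cells of equal mass, one for each point $X_s$. Each cell is thin in only $O(\log n)$ directions, and these directions give $W_s$.

For Cauchy rewards, the inequality transfers from the rows of $X$ to the rows of $G$ in a weighted $\ell_1$ norm. The condition $P^{(i)}F=PF$ removes the sampling error along $W_s$. As a result, $A_i=\gamma(P-P^{(i)})G$ has norm $\poly(\ell)$ between suitable weighted spaces, where the trivial bound would be of order $H$. A moment computation then shows that the powers of $A=\frac1N\sum_iA_i$ decay at the rate $\poly(\ell)/\sqrt N$. The identity $E=A(I+A)^{-1}$ completes the proof.
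\end{proof}

\section{Convergence when $\gamma=1$}\label{sec:one}

Theorem~\ref{thm:rate} depends on $\log H$. To remove this dependence, we apply Sk-VI to the anchored operator $T_\beta U=\beta U^0+(1-\beta)TU$ with a small constant $\beta$.

\begin{theorem}\label{thm:one}
Let $0<\gamma\le1$ and $0<\varepsilon\le1/2$. Let $T$ be a Bellman consistency operator with a fixed point $U^\star$, and let $U^0$ be arbitrary. With $\log^{O(1)}(n/\varepsilon)$ evaluations and $n\log^{O(1)}(n/\varepsilon)$ operations, one can compute $U$ such that, with probability at least $0.9$,
\[
\infn{TU-U}\le\varepsilon\infn{U^0-U^\star}.
\]
\end{theorem}

By \eqref{eq:span}, a method that satisfies the span condition needs $\Omega(1/\varepsilon)$ evaluations for this guarantee when $\gamma=1$, already with $O(1/\varepsilon)$ states.

\section{Complexity lower bound}\label{sec:lower}

The following lower bound places no restriction on the evaluation points or on the computation between evaluations.

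\begin{theorem}\label{thm:lower}
Let $k\ge2$, $n\ge Ck$, $0<\gamma\le1$, and $U^0\in\R^n$. For every randomized method that makes at most $k$ evaluations, there is an MDP with $|\mathcal S|=n$ and $|\mathcal A|=1$ whose operator $T$ has a fixed point $U^\star\ne U^0$ such that, with probability at least $0.9$, the output $U$ satisfies
\[
\infn{TU-U}\ge\left(\frac{c\gamma}{\sqrt{k\ln k}}\right)^{k+2}\infn{U^0-U^\star}.
\]
\end{theorem}

\begin{proof}[Proof outline of Theorem~\ref{thm:lower}]
Perturb the uniform transition matrix on $\Theta(k)$ states by a Gaussian matrix, as large as nonnegativity allows. The perturbation has spectral norm of order $1/\sqrt{k\ln k}$. Each evaluation in a new direction returns fresh noise of this size, a constant fraction of which is orthogonal to all earlier answers and to the reward. So one evaluation shrinks the best available residual by at most this factor.
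\end{proof}

Suppose $1/2\le\gamma<1$, $n\ge Ck$, and $\ell=k^{o(1)}$. This includes all $n\ge Ck$ and $H$ that are polynomial or quasi-polynomial in $k$. Theorems~\ref{thm:rate} and \ref{thm:lower} then show that the best factor a randomized method can guarantee is
\[
k^{-(1/2+o(1))k}.
\]
Equivalently, in this regime $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations are necessary and sufficient for relative Bellman error $\varepsilon$. The discount factor does not enter the leading term.

\section{Approximate Sketched Value Iteration}\label{sec:apx}

The construction matches $PF$ exactly, so it may seem to need evaluations of unlimited precision. In fact, $O(\ell)$ correct bits per entry suffice. Suppose that an evaluation at $U$ returns $TU+\epsilon$, where $\infn{\epsilon}\le\zeta(1+\infn U)$ and $\epsilon$ may depend adversarially on the past. The iteration becomes
\begin{equation}\tag{Apx-Sk-VI}\label{eq:apx}
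U^{j+1}=U^j+(I-\gamma\hat P)^{-1}(TU^j+\epsilon^j-U^j).
\end{equation}

\begin{theorem}\label{thm:apx}
Let $\zeta\le(nH)^{-C}$. With $\poly(\ell)$ inexact evaluations and $n\poly(\ell)$ operations, one can compute, with probability at least $0.9$, a model with $\poly(\ell)$ nonzero entries per row for which \eqref{eq:apx} satisfies
\[
\infn{TU^j-U^j}\le K2^{-j}\infn{TU^0-U^0}+3K\max_{i<j}\infn{\epsilon^i}\qquad\text{for }j=1,2,\dots.
\]
\end{theorem}

The proof adds a little Gaussian noise to each answer. This makes the answers statistically indistinguishable from exact evaluations for a nearby chain.

\section{Conclusion}

Without the span condition, policy evaluation converges superlinearly after polylogarithmically many evaluations. Its optimal rate is $k^{-(1/2+o(1))k}$, and a method whose additional work is nearly linear in the number of states attains this rate.

One direction of future work is to determine the smallest number of evaluations after which the superlinear rate can begin. Another is to find a simpler construction of the model that is fast in practice.

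\begin{thebibliography}{99}\small
\bibitem{AGQS} M.~Akian, S.~Gaubert, Z.~Qu, and O.~Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. \emph{SIAM J. Matrix Anal. Appl.}, 2022.
\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 1998.
\bibitem{BBKL} A.~Brandt, J.~Brannick, K.~Kahl, and I.~Livshits. Bootstrap AMG. \emph{SIAM J. Sci. Comput.}, 2011.
\bibitem{BCL} M.~Bravo, R.~Cominetti, and J.~Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.
\bibitem{CKK} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. \emph{FOCS}, 2018.
\bibitem{CKP} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. \emph{FOCS}, 2016.
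\bibitem{CC} J.~P. Contreras and R.~Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. \emph{Math. Program.}, 2023.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DS} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 1992.
\bibitem{GG} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Oper. Res.}, 2023.
\bibitem{GBSS} C.~Grimm, A.~Barreto, S.~Singh, and D.~Silver. The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{HST} D.~M. Hua, A.~Song, and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
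\bibitem{JLM} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
\bibitem{JW} R.~Jayaram and D.~P. Woodruff. Perfect $L_p$ sampling in a data stream. \emph{FOCS}, 2018.
\bibitem{JKSW} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
\bibitem{KPB} S.~Karlin, F.~Proschan, and R.~E. Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific J. Math.}, 1961.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LR} J.~Lee and E.~K. Ryu. Accelerating value iteration with anchoring. \emph{NeurIPS}, 2023.
\bibitem{RWGF} A.~Rakhsha, A.~Wang, M.~Ghavamzadeh, and A.-m. Farahmand. Operator splitting value iteration. \emph{NeurIPS}, 2022.
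\bibitem{Roc} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 1969.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{SW} C.~Sohler and D.~P. Woodruff. Subspace embeddings for the $L_1$-norm with applications. \emph{STOC}, 2011.
\end{thebibliography}

\appendix

\section{Preliminaries}

\begin{fact}[\cite{CKK}, with the reduction in \cite{CKP}]\label{f:solver}
Let $\hat P$ be a given stochastic matrix with $z$ nonzero entries. For $b\in\R^n$ and $\varepsilon,\eta\in(0,1)$, a randomized algorithm finds $x$ with $\|(I-\gamma\hat P)x-b\|_\infty\le\varepsilon\infn b$, with probability at least $1-\eta$, in $z\log^{O(1)}(nH/(\varepsilon\eta))$ operations.
\end{fact}

\begin{fact}[\cite{KPB}]\label{f:lc}
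A nonnegative random variable $Z$ with a log-concave density satisfies $\E Z^2\le2(\E Z)^2$.
\end{fact}

\begin{fact}[\cite{Roc}]\label{f:circ}
Every vector $v$ in the kernel of a matrix of rank at most $d_0$ is a sum of kernel vectors $v^i$, each with at most $d_0+1$ nonzero entries, such that $\sum_i|v^i|=|v|$.
\end{fact}

\begin{lemma}\label{l:cauchy}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] Let $V\subset\R^n$ be a subspace, and let $\xi^1,\dots,\xi^d\in\R^n$ have independent standard Cauchy entries. If $d\ge C(\dim V+\ln(1/\delta))$, then with probability at least $1-\delta$ we have $\max_i|\ip v{\xi^i}|\ge\|v\|_1$ for all $v\in V$.
\item[(b)] If $\xi_1,\dots,\xi_M$ are standard Cauchy and $\alpha_i\ge0$, then with probability at least $1-\delta$ we have $\sum_i\alpha_i|\xi_i|\le\frac2\delta(1+\ln\frac{2M}\delta)\sum_i\alpha_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $v\neq0$, the variable $\ip v\xi/\|v\|_1$ is standard Cauchy, so the set $\{\xi:|\ip v\xi|\ge\|v\|_1\}$ has probability $1/2$. These sets are unions of two half-spaces with normals in $V$, so they have VC dimension $O(\dim V)$. By the $\varepsilon$-net theorem \cite{HW}, a sample of the stated size meets all of them with probability at least $1-\delta$.

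(b) With probability at least $1-\delta/2$, no $|\xi_i|$ exceeds $B=2M/\delta$. Since $\E\min\{|\xi_i|,B\}\le1+\ln B$, Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{l:inexact}
Let $0<\rho\le1$ and $\infn{E^j}\le K\rho^j$ for all $j\ge0$. If the linear systems in \eqref{eq:skvi} are solved to relative residual $\rho/(2K)$ in the $\infn\cdot$-norm, then $\infn{TU^j-U^j}\le K(2\rho)^j\infn{TU^0-U^0}$.
\end{lemma}

\begin{proof}
Let $\|v\|_*=\sup_{j\ge0}\rho^{-j}\infn{E^jv}$. Then $\infn v\le\|v\|_*\le K\infn v$ and $\|Ev\|_*\le\rho\|v\|_*$. If the Bellman residual is $e$, the step taken is $(I-\gamma\hat P)^{-1}(e+w)$ with $\infn w\le\frac\rho{2K}\infn e$. The next residual is $e'=Ee-(I-E)w$. Hence $\|e'\|_*\le\rho\|e\|_*+2K\infn w\le2\rho\|e\|_*$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:main}}\label{app:main}

If $N\ge n$ in Theorem~\ref{thm:model}, we read $P$ with $n$ products and take $\hat P=P$. So assume $N<n$.

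Put $\eta=(nH)^{-C_0}$, and call an event \emph{negligible} if its probability is at most $\poly(\ell)\eta$. The proof excludes at most $n^2\poly(\ell)$ negligible events. All these $\poly(\ell)$ factors depend polynomially on $C_0$, so we can fix $C_0$ such that the union has probability at most $0.01$. A run that exceeds its budget or meets an undefined step is stopped and counted as a failure.

The vector $\mu^\top=(1-\gamma)\one^\top G/n$ satisfies
\[
\mu^\top\one=1,\qquad \mu_s\ge\frac1{nH},\qquad \mu^\top L=\frac{1-\gamma}n\one^\top.
\]

\subsection{Local dimension of value functions}

\begin{lemma}\label{l:cells}
For any $x_1,\dots,x_M\in\R^d$ there are numbers $\psi_i$, vectors $g_i$ with $\|g_i\|\le\sqrt{2\ln M}$, and subspaces $W_i$ with $\dim W_i\le4\ln M$ such that
\[
\dist(x_j-x_i,W_i)\le2\big(\psi_j-\psi_i-\ip{g_i}{x_j-x_i}\big)\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
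We may assume that the points are distinct, since equal points can share their data. Let $g$ be a standard Gaussian vector in $\R^d$, and consider the convex function
\[
\Phi(\psi)=\E\max_i\big(\ip g{x_i}-\psi_i\big)+\frac1M\sum_i\psi_i.
\]
It is unchanged when a constant is added to all $\psi_i$, and $\Phi(\psi)\ge\frac1M\sum_i\psi_i-\min_i\psi_i$. So it has a minimizer $\psi$. Let $\mathcal C_i$ be the convex set of $g$ for which index $i$ attains the maximum. Ties have probability zero, so $\partial\Phi/\partial\psi_i=1/M-\Pr(g\in\mathcal C_i)$. Thus every $\mathcal C_i$ has probability $1/M$.

Let $g_i$ and $\Gamma_i$ be the mean and covariance of $g$ conditioned on $\mathcal C_i$, and let $\lambda_a$ be the eigenvalues of $\Gamma_i$. The conditional law has relative entropy $\ln M$ with respect to the standard Gaussian. Since Gaussians maximize entropy for a given covariance,
\[
\ln M\ge\frac12\|g_i\|^2+\frac12\sum_a(\lambda_a-1-\ln\lambda_a).
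\]
All terms are nonnegative, and $\lambda-1-\ln\lambda>1/2$ for $\lambda<1/4$. Hence $\|g_i\|^2\le2\ln M$, and the span $W_i$ of the eigenvectors with $\lambda_a<1/4$ has dimension at most $4\ln M$.

Fix $j\ne i$. Conditioned on $\mathcal C_i$, the variable $Z=\psi_j-\psi_i-\ip g{x_j-x_i}$ is nonnegative. It is an affine image of a log-concave vector, so it is log-concave. By Fact~\ref{f:lc},
\[
(\E Z)^2\ge\operatorname{Var}Z=(x_j-x_i)^\top\Gamma_i(x_j-x_i)\ge\tfrac14\dist(x_j-x_i,W_i)^2.\qedhere
\]
\end{proof}

Let $d_0=\lfloor4\ln(n+1)\rfloor+1$ and $\lambda=\sqrt{2\ln(n+1)}$.

\begin{lemma}\label{l:flat}
Let $X\in\R^{n\times d}$ and $Y=LX$. There are subspaces $W_s\subset\R^d$ of dimension at most $d_0$ with
\[
\sum_s\mu_s\sum_jP_{sj}\dist(X_j,W_s)\le8\lambda\sum_s\mu_s\|Y_s\|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:cells} to $X_0=0,X_1,\dots,X_n$, and normalize $\psi_0=0$. Enlarge each $W_s$ so that it contains $X_s$. With $\Delta_{sj}=\psi_j-\psi_s-\ip{g_s}{X_j-X_s}\ge0$, we have $\dist(X_j,W_s)\le2\Delta_{sj}$. Writing $\psi=(\psi_1,\dots,\psi_n)$, we get
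\[
\gamma\sum_jP_{sj}\Delta_{sj}\le\gamma\sum_jP_{sj}\Delta_{sj}+(1-\gamma)\Delta_{s0}=-(L\psi)_s+\ip{g_s}{Y_s}.
\]
From $\Delta_{0s}\ge0$ we obtain $-\psi_s\le\lambda\|X_s\|\le\lambda\sum_jG_{sj}\|Y_j\|$. Therefore
\[
-\mu^\top L\psi=-\frac{1-\gamma}n\sum_s\psi_s\le\lambda\sum_j\mu_j\|Y_j\|.
\]
Summing the first display against $\mu$ gives $\gamma\sum_s\mu_s\sum_jP_{sj}\Delta_{sj}\le2\lambda\sum_s\mu_s\|Y_s\|$. The claim follows from $\gamma\ge1/2$.
\end{proof}

\subsection{Sampling rows from products}

In this subsection, $F\in\R^{n\times D}$ is any known matrix with $D=\poly(\ell)$. Define
\[
S_s=\{j:P_{sj}>0\},\qquad V_s=\spn\{F_j:j\in S_s\},\qquad \nu_s(z)=\sum_jP_{sj}|\ip z{F_j}|.
\]

\begin{lemma}\label{l:norm}
There is $\kappa=\poly(\ell)$ such that, with $\poly(\ell)$ products and $n\poly(\ell)$ operations, one can compute positive semidefinite matrices $\Sigma_s$ that satisfy, outside a negligible event for each $s$,
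\[
\nu_s(z)^2\le z^\top\Sigma_sz\le\kappa^2\nu_s(z)^2\qquad\text{for all }z\in\R^D.
\]
\end{lemma}

\begin{proof}
For a Cauchy vector $\xi\in\R^n$, the $D$ products $P\operatorname{diag}(\xi)F$ give $y=\sum_j\xi_jP_{sj}F_j\in V_s$ for all rows $s$ at once. A \emph{batch} consists of $q=O(D+\ell)$ independent such vectors $y^1,\dots,y^q$, and it defines $\Sigma=\sum_iy^iy^{i\top}$. Fix $s$ and work in $V_s$, on which $\nu_s$ is a norm.

Apply Lemma~\ref{l:cauchy}(a) to the vectors $(P_{sj}\ip z{F_j})_j$. Outside a negligible event, $z^\top\Sigma z\ge\nu_s(z)^2$ for all $z$. In particular, the range of $\Sigma$ is $V_s$.

By John's theorem there are coordinates on $V_s$, with dual coordinates for $z$, in which $\nu_s(z)\le\|z\|\le\sqrt D\nu_s(z)$. In these coordinates $\sum_jP_{sj}\|F_j\|\le\sum_a\nu_s(e_a)\le D$. By Lemma~\ref{l:cauchy}(b), with probability at least $1/2$ we have $\sum_i\|y^i\|\le\kappa_0:=4qD(1+\ln(4nq))$. In that case $z^\top\Sigma z\le\kappa_0^2D\nu_s(z)^2$ for all $z$.

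Take $B=O(\ell)$ independent batches $\Sigma^{(1)},\dots,\Sigma^{(B)}$. Outside a negligible event, all satisfy the lower bound and at least one satisfies the upper bound. Let $\Sigma_s=(\frac1B\sum_b(\Sigma^{(b)})^\dagger)^\dagger$. By duality of norms, the lower bound is an upper bound on the quadratic form of the inverse on $V_s$, so it passes to $\Sigma_s$. Also $\Sigma_s\preceq B\Sigma^{(b)}$ for each $b$. So we can take $\kappa=\kappa_0\sqrt{BD}$.
\end{proof}

Condition on the conclusion of Lemma~\ref{l:norm}. Choose $R_s$ of full row rank with $R_s^\top R_s=\Sigma_s^\dagger$, and put $f_{sj}=R_sF_j$ and $\alpha_{sj}=P_{sj}\|f_{sj}\|$. For unit vectors $w$, for $z\in\R^D$, and for $j\in S_s$,
\begin{equation}\label{eq:white}
\frac1\kappa\le\sum_iP_{si}|\ip w{f_{si}}|\le1,\qquad\sum_i\alpha_{si}\le D,\qquad|\ip z{F_j}|\le\kappa\,\nu_s(z)\|f_{sj}\|.
\end{equation}
The first claim is Lemma~\ref{l:norm} at $z=R_s^\top w$. The second follows by summing the first over a basis, and the third follows from the Cauchy--Schwarz inequality. For $v\in\R^n$ supported on $S_s$, define
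\[
|v|_s=\sum_j|v_j|\,\|f_{sj}\|.
\]

\begin{lemma}\label{l:sample}
There is a random \emph{trial}, using $\poly(\ell)$ products and $n\poly(\ell)$ operations, that returns an element of $\{1,\dots,n\}\cup\{\bot\}$ for every row $s$. Outside a negligible event, the element for row $s$ equals a random variable $J_s$ with
\[
\Pr(J_s=j)=a_s\alpha_{sj}\quad\text{for }j=1,\dots,n,\qquad a_s\ge1/\poly(\ell).
\]
The variables $J_s$ of different rows need not be independent.
\end{lemma}

\begin{proof}
\emph{The trial.} Draw a Poisson process of points $(j_i,u_i)$ on $\{1,\dots,n\}\times[1,\infty)$, with intensity $u^{-2}du$ for each label $j$. The number of points is Poisson with mean $n$. For row $s$, give point $i$ the \emph{mass} $m_i=(u_i\alpha_{sj_i})^2$. Write $m(I)$ for the mass of a set $I$ of points and $\bar m$ for the total mass.

Pad $R_s$ with zero rows to size $D\times D$. For a set $I$ and independent standard Gaussian vectors $g_i\in\R^D$,
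\[
\sum_{i\in I}u_iP_{sj_i}\ip{g_i}{f_{sj_i}}=\sum_{a,b}(R_s)_{ab}(Px^{ab})_s,\qquad x^{ab}_j=\sum_{i\in I:\,j_i=j}u_ig_{ia}F_{jb}.
\]
So $D^2$ products give every row a centered Gaussian variable with variance $m(I)$. The average of $O(\ell)$ independent squares estimates $m(I)$ to within $1\%$ outside a negligible event. The law of this estimate depends only on $m(I)$.

Independently estimate $\bar m$, the masses of both sides of $O(\ell)$ uniformly random bipartitions of the points, and the masses of both sides of the bipartition given by each binary digit of the labels. Row $s$ \emph{accepts} if the estimated total is at least $4D^2$ and each random bipartition has a side whose estimate is at most $1/100$ of the estimated total. If it accepts, it returns the label formed by the digits with the larger estimates. Otherwise it returns $\bot$.

\emph{Correctness.} Call point $i$ \emph{dominant} if $m_i\ge\max\{\frac23\bar m,D^2\}$. Let $J_s$ be the label of the dominant point if row $s$ accepts and such a point exists, and let $J_s=\bot$ otherwise. Suppose that all estimates are accurate and that the row accepts. If some $m_i\ge\frac23\bar m$, then this point is dominant and all digits of its label are decoded correctly. If not, then for random signs $\sigma_i$,
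\[
\Pr\Big(\big|\textstyle\sum_i\sigma_im_i\big|\ge0.9\bar m\Big)\le\dfrac{\sum_im_i^2}{0.81\bar m^2}<0.83.
\]
Acceptance requires this imbalance in every random bipartition, which is a negligible event.

\emph{Distribution.} Let $\chi(x)$ be the probability that, after a point of mass $x^2$ is added to the process, row $s$ accepts and the added point is dominant. The law of the acceptance test depends only on the masses, so $\chi$ does not depend on the label of the added point. Also $\chi(x)=0$ for $x<D$, and $\alpha_{sj}\le D$. The Mecke equation \cite[Theorem~4.1]{LP} gives
\[
\Pr(J_s=j)=\int_1^\infty\chi(u\alpha_{sj})\frac{du}{u^2}=\alpha_{sj}\int_D^\infty\chi(x)\frac{dx}{x^2}=:\alpha_{sj}a_s.
\]
With probability at least $3/4$, no $u_i$ exceeds $4n$. The points with $u_i\le4n$ contribute at most $D\ln(4n)$ to $\E\sum_i\sqrt{m_i}$. Hence $\sum_i\sqrt{m_i}\le h:=4D\ln(4n)$ with probability at least $1/2$. In that case an added point with $x\ge20h$ is dominant, and the row accepts if the estimates are accurate. So $\chi(x)\ge1/3$ for $x\ge20h$, and $a_s\ge1/(60h)$.
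\end{proof}

\begin{lemma}\label{l:blocks}
Suppose that $\one$ is a column of $F$. There is $b_0=\poly(\ell)$ such that, with $N\poly(\ell)$ products and $nN\poly(\ell)$ operations, one can compute a matrix $\hat P$ with $N\poly(\ell)$ nonzero entries per row and the following property. Outside negligible events, $\hat P=\frac1N\sum_{i=1}^NP^{(i)}$. Conditionally on a preliminary sample, the $P^{(i)}$ are independent and identically distributed stochastic matrices, row $s$ of $P^{(i)}$ is supported on $S_s$, and
\[
P^{(i)}F=PF,\qquad|P^{(i)}_s-P_s|_s\le b_0,\qquad|\E P^{(i)}_s-P_s|_s\le b_0/\sqrt N.
\]
\end{lemma}

\begin{proof}
All rows use the same trials. We analyze the procedure with the variables $J_s$ in place of the returned elements. Fix $s$, write $f_j=f_{sj}$ and $w_j=f_j/\|f_j\|$ for $j\in S_s$, and put $\tau=1/(\kappa^2D)$.

To a trial associate $v=e_{J_s}/\|f_{J_s}\|$, with $v=0$ if $J_s=\bot$. Then $\E v=a_sP_s$ and $|v|_s\le1$. The last inequality in \eqref{eq:white}, applied to the constant column, gives $0\le\one^\top v\le\kappa$. The preliminary sample consists of $N\poly(\ell)$ trials, and $\hat a$ is the average of $\one^\top v$ over them. By Hoeffding's inequality, outside a negligible event $\theta=a_s/\hat a$ satisfies
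\[
|\theta-1|\le\frac\tau{8D\sqrt N}.
\]
Condition on a preliminary sample for which this holds in every row. Then $1/\hat a\le\poly(\ell)$.

Define the linear maps $\phi(q)=\sum_jq_jf_j$ and $M(q)=\sum_jq_jf_jw_j^\top$. The vector $\phi^\star=\phi(P_s)=R_s(PF)_s$ is known from $D$ products. By \eqref{eq:white}, both $\phi^\star$ and $M(P_s)$ have norm at most $D$. Moreover $M(P_s)\succeq\tau I$, because for unit $w$,
\[
\kappa^{-2}\le\Big(\sum_j\alpha_{sj}|\ip w{w_j}|\Big)^2\le D\,w^\top M(P_s)w.
\]

Let $q$ be the average of $v/\hat a$ over $\poly(\ell)$ new trials, so that $\E q=\theta P_s$. Call $q$ \emph{good} if $M(q)\succeq\frac\tau2I$ and $\|\phi(q)-\phi^\star\|\le\frac\tau2$. The means of $M(q)$ and $\phi(q)$ are within $\tau/8$ of $M(P_s)$ and $\phi^\star$, and each term of these averages has norm at most $1/\hat a$. By Hoeffding's inequality for each entry, $\poly(\ell)$ trials make $q$ good with probability at least $1-\eta$. For good $q$, define a linear map $B_q$ by
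\[
(B_qz)_j=q_j\ip{w_j}{M(q)^{-1}z}.
\]
Then $\phi(B_qz)=z$ and $|B_qz|\le\frac2\tau\|z\|\,q$. If $q$ is not good, let $B_q=0$.

Take two independent copies $q,q'$, and let each correct the error of the other:
\[
p=\tfrac12\Big(q+q'+B_q\big(\phi^\star-\phi(q')\big)+B_{q'}\big(\phi^\star-\phi(q)\big)\Big).
\]
If both are good, then $p\ge0$ and $\phi(p)=\phi^\star$. Since $R_s$ is injective on $V_s$, this gives $p^\top F=(PF)_s$, and in particular $\one^\top p=1$. In all cases $|p|_s\le\poly(\ell)$. By independence,
\[
\E p=\theta P_s+(1-\theta)(\E B_q)\phi^\star,
\]
so $|\E p-P_s|_s\le\poly(\ell)/\sqrt N$.

Let $P^{(1)}_s=p$ if $q$ and $q'$ are good. Otherwise, for the analysis only, let $P^{(1)}_s=P_s$. This replacement changes the mean by at most $\eta\poly(\ell)\le\poly(\ell)/\sqrt N$ in $|\cdot|_s$. Repeat with new trials to obtain $P^{(2)},\dots,P^{(N)}$.
\end{proof}

\subsection{The probes}

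A \emph{solver for $\gamma$} is a procedure that, given $b$ and $\varepsilon\le1/2$, returns $x$ with $\infn{Lx-b}\le\varepsilon\infn b$, using $\poly(\ell)\log(1/\varepsilon)$ products and $n\poly(\ell)\log(1/\varepsilon)$ operations. Suppose that one is available. Put
\[
m=\lceil\log_2K\rceil,\qquad\delta=\frac1{100\lceil\log_2H\rceil},\qquad d=\lceil C\ell^2\rceil,\qquad\omega^0=\one.
\]
For $t=0,\dots,m-1$, do the following.
\begin{enumerate}
\item Draw $\Xi^t\in\R^{n\times d}$ with entries $\omega^t_s\xi_{sb}$, where the $\xi_{sb}$ are new independent standard Cauchy variables.
\item Use the solver to find $X^t$ such that all entries of $LX^t-\Xi^t$ have absolute value at most $1/2$.
\item Apply Lemma~\ref{l:norm} to $X^t$ to get matrices $\Sigma^t_s$. Let $(\sigma^t_s)^2$ be the $(d_0+1)$th largest eigenvalue of $\Sigma^t_s$, and let $\omega^{t+1}_s$ be the least power of two that is at least $\max\{1,\sigma^t_s\}$. It can be found by computing the inertia of $\Sigma_s^t-4^iI$ for $i=0,1,\dots$.
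\end{enumerate}
Finally, let $F=[\one,X^0,\dots,X^{m-1}]$, and apply Lemma~\ref{l:norm} to $F$. From now on, $\nu_s$, $f_{sj}$, and $|\cdot|_s$ refer to this $F$, and $\kappa$ is a common bound for all uses of Lemma~\ref{l:norm}.

\begin{lemma}\label{l:probes}
There is $\Lambda_0=\poly(\ell)$ such that, outside negligible events and an event of probability $\delta$, this procedure uses $\poly(\ell)$ products and $n\poly(\ell)$ operations, and the following hold.
\begin{enumerate}
\item[(a)] $\infn{\omega^t}\le nH\Lambda_0^t$ for $t\le m$.
\item[(b)] If $t<m$, $v$ is supported on $S_s$, and $v^\top F=0$, then $|v^\top G|\,\omega^t\le2\kappa\,|v|_s\,\omega^{t+1}_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W_s$ be the subspaces of Lemma~\ref{l:flat} for $X^t$. For a unit vector $z\perp W_s$, we have $|\ip z{X^t_j}|\le\dist(X^t_j,W_s)$. The Courant--Fischer theorem and Lemma~\ref{l:norm} give $\sigma^t_s\le\kappa\sum_jP_{sj}\dist(X^t_j,W_s)$. Since $\omega^t\ge\one$, Lemma~\ref{l:flat} yields
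\[
\mu^\top\omega^{t+1}\le2+2\mu^\top\sigma^t\le2+16\kappa\lambda\sum_{s,b}\mu_s\omega^t_s\big(|\xi_{sb}|+\tfrac12\big).
\]
By Lemma~\ref{l:cauchy}(b), with probability at least $1-\delta/m$ the right-hand side is at most $\Lambda_0\mu^\top\omega^t$ for some $\Lambda_0=\poly(\ell)$. Thus $\mu^\top\omega^t\le\Lambda_0^t$, and (a) follows from $\mu_s\ge1/(nH)$. Outside negligible events, all entries of $\Xi^t$ are then at most $2^{\poly(\ell)}$ in absolute value. So relative accuracy $2^{-\poly(\ell)}$ suffices in step 2, which gives the cost.

(b) Suppose first that $u\in\R^n$ has at most $d_0+1$ nonzero entries. For each of the at most $n^{d_0+1}$ supports, the vectors $u^\top G\operatorname{diag}(\omega^t)$ form a subspace of dimension at most $d_0+1$. By Lemma~\ref{l:cauchy}(a) and a union bound, outside a negligible event we have $\max_b|(u^\top G\Xi^t)_b|\ge|u^\top G|\omega^t$ for all such $u$. The entries of $u^\top X^t-u^\top G\Xi^t$ are at most $\frac12|u^\top G|\one\le\frac12|u^\top G|\omega^t$ in absolute value. Hence
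\begin{equation}\label{eq:sparse}
|u^\top G|\,\omega^t\le2\|u^\top X^t\|.
\end{equation}

Let $W$ be the span of the top $d_0$ eigenvectors of $\Sigma^t_s$, and let $\Pi$ be the orthogonal projection onto $W$. For a unit vector $z\perp W$, Lemma~\ref{l:norm} gives $\sum_jP_{sj}|\ip z{X^t_j}|\le\sigma^t_s\le\omega^{t+1}_s$. Pad $z$ with zeros and use the last inequality in \eqref{eq:white}. Taking the supremum over $z$ gives
\begin{equation}\label{eq:dist}
\dist(X^t_j,W)\le\kappa\,\omega^{t+1}_s\|f_{sj}\|\qquad\text{for }j\in S_s.
\end{equation}
Since $v^\top X^t\Pi=0$, Fact~\ref{f:circ} gives $v=\sum_iv^i$, where $v^{i\top}X^t\Pi=0$, each $v^i$ has at most $d_0+1$ nonzero entries, and $\sum_i|v^i|=|v|$. By \eqref{eq:sparse},
\[
|v^\top G|\,\omega^t\le2\sum_i\|v^{i\top}X^t(I-\Pi)\|\le2\sum_j|v_j|\dist(X^t_j,W).
\]
Now apply \eqref{eq:dist}.
\end{proof}

\subsection{Proofs of the theorems}

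\begin{proof}[Proof of Theorem~\ref{thm:model}]
\emph{From a solver to a model.} Suppose that a solver for $\gamma$ is available. Construct $F$ as above and $\hat P$ by Lemma~\ref{l:blocks}. Condition on everything drawn before the $P^{(i)}$. Put
\[
A_i=\gamma(P-P^{(i)})G,\qquad\bar A=\E A_i,\qquad Z_i=A_i-\bar A,\qquad A=\bar A+\frac1N\sum_{i=1}^NZ_i.
\]
Row $s$ of $P-P^{(i)}$ and row $s$ of $P-\E P^{(i)}$ satisfy the hypothesis of Lemma~\ref{l:probes}(b). With $b=2\kappa b_0$, we get
\begin{equation}\label{eq:letters}
|\bar A|\,\omega^t\le\frac b{\sqrt N}\,\omega^{t+1},\qquad|Z_i|\,\omega^t\le2b\,\omega^{t+1}\qquad\text{for }t<m.
\end{equation}

Fix $1\le t\le m$ and an entry $(s,a)$. Expand $((A^t)_{sa})^2$ by choosing $\bar A$ or one of the $Z_i/N$ in each of the $2t$ factors. Consider a term in which $j$ factors are of the second kind. By \eqref{eq:letters} and $\omega^0=\one$, its absolute value is at most
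\[
(b/\sqrt N)^{2t-j}(2b/N)^j(\omega^t_s)^2.
\]
Its expectation vanishes if some index $i$ occurs exactly once. The other index sequences take at most $j/2$ distinct values, so there are at most $j^jN^{j/2}\le(2t\sqrt N)^j$ of them. Summing over $j$ and over the positions of these factors,
\[
\E\,((A^t)_{sa})^2\le(\omega^t_s)^2\left(\frac{b+4tb}{\sqrt N}\right)^{2t}.
\]
Let $\rho_0=5mb\Lambda_0/\sqrt N$. Summing over entries and using Lemma~\ref{l:probes}(a), we obtain $\E\infn{A^t}\le n^3H\rho_0^t$. Hence
\[
\E\sum_{t=1}^m(2\rho_0)^{-t}\infn{A^t}\le n^3H\le\delta K.
\]
With probability at least $1-\delta$, therefore, $\infn{A^t}\le K(2\rho_0)^t$ for all $t\le m$. Since $K\le2^m$, this gives $\infn{A^m}\le(4\rho_0)^m$. By submultiplicativity, $\infn{A^t}\le K(4\rho_0)^t$ for all $t\ge0$.

Outside negligible events, $(I-\gamma\hat P)G=I+A$, so $E=A(I+A)^{-1}$. Take $\Lambda\ge40mb\Lambda_0$. Then $8\rho_0\le\Lambda/\sqrt N\le1/4$, and for $j\ge1$,
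\[
\infn{E^j}\le\sum_{i\ge0}\binom{j+i-1}i\infn{A^{j+i}}\le K\left(\frac{4\rho_0}{1-4\rho_0}\right)^j\le K(8\rho_0)^j.
\]
This is the claimed bound.

\emph{From a model to the next solver.} Let $H_i=\min\{2^i,H\}$, $\gamma_i=1-1/H_i$, and $L_i=I-\gamma_iP$ for $i=1,\dots,\lceil\log_2H\rceil$. Since $H_i\le H$, the argument above applies to each $\gamma_i$ with the same parameters. For $\gamma_1=1/2$, VI is a solver.

Suppose that a solver for $\gamma_i<\gamma$ is available. Build a model for $\gamma_i$ with $N_0=\lceil16(40mb\Lambda_0)^2\rceil$ in place of $N$. By Lemma~\ref{l:inexact} with $\rho=1/4$ and Fact~\ref{f:solver}, for any $e$ we can find $x$ with $\infn{L_ix-e}\le\frac18\infn e$ by $O(\ell)$ iterations of \eqref{eq:skvi} with reward $e$. Then $\infn x\le\frac98H_i\infn e$. Since $(\gamma_{i+1}-\gamma_i)H_i\le1/2$,
\[
\infn{L_{i+1}x-e}\le\tfrac18\infn e+(\gamma_{i+1}-\gamma_i)\infn x\le\tfrac{11}{16}\infn e.
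\]
Repeating this step on the residual gives a solver for $\gamma_{i+1}$. It uses only products with $P$ and the model for $\gamma_i$, so its cost has the same bound for every $i$. Each call to Fact~\ref{f:solver} fails with negligible probability.

In the last stage, we build the model with the given $N$. The total cost is $N\poly(\ell)$ evaluations and $nN\poly(\ell)$ operations, and we enlarge $\Lambda$ to cover these factors and the sparsity. The failure probability is at most $2\delta\lceil\log_2H\rceil+0.01=0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\Lambda'=\sqrt{8\Lambda^3\ell}$ and $\Lambda_1=3\Lambda'$. If $k>n$, read $r$ and $P$ with $n+1$ evaluations and solve exactly in $O(n^3)=O(nk^2)$ operations.

Otherwise, apply Theorem~\ref{thm:model} with $N=\lfloor k/(\Lambda\ell)\rfloor$. Since $k\ge72\Lambda^3\ell$, we have $N\ge k/(2\Lambda\ell)\ge16\Lambda^2$, and $\rho=\Lambda/\sqrt N$ satisfies $2\rho\le\Lambda'/\sqrt k\le1$. At least $k(1-1/\ell)$ evaluations remain, and we spend them on \eqref{eq:skvi}. By Fact~\ref{f:solver}, each iteration takes $nk\poly(\ell)$ operations and fails with negligible probability. Lemma~\ref{l:inexact}, the bound $\infn{TU^0-U^0}\le2\infn{U^0-U^\star}$, and $k^{1/\ell}\le2$ give
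\[
\infn{TU-U}\le2K\left(\frac{\Lambda'}{\sqrt k}\right)^{k(1-1/\ell)}\infn{U^0-U^\star}\le2K\left(\frac{\sqrt2\Lambda'}{\sqrt k}\right)^k\infn{U^0-U^\star}.
\]
Finally, $\infn{U-U^\star}\le H\infn{TU-U}$ and $2KH\le2^{8\ell}\le2^k$. Since $2\sqrt2\le3$, both claims follow.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:one}}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\beta=\varepsilon/4$ and $R=\infn{U^0-U^\star}$. The operator $T_\beta$ is a Bellman consistency operator with discount factor $(1-\beta)\gamma$, so its horizon is at most $1/\beta$. Also $\infn{T_\beta U^0-U^0}\le2R$. By Theorem~\ref{thm:model} with $N=\lceil16\Lambda^2\rceil$, Lemma~\ref{l:inexact}, and Fact~\ref{f:solver}, we find $U$ with $\infn{T_\beta U-U}\le\beta^2R$ at the stated cost. If $(1-\beta)\gamma<1/2$, VI does so. Then
\[
\infn{U-U^\star}\le\beta^2R+\beta R+(1-\beta)\infn{U-U^\star},
\]
so $\infn{U-U^\star}\le(1+\beta)R$ and $\infn{TU-U^0}\le(2+\beta)R$. Since $TU-U=(T_\beta U-U)+\beta(TU-U^0)$, we conclude that $\infn{TU-U}\le\beta^2R+\beta(2+\beta)R\le\varepsilon R$.
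\end{proof}

\section{Omitted proofs in Section~\ref{sec:lower}}

Here and in Appendix~\ref{app:apx}, we use a standard consequence of rotation invariance. Let $Z$ have independent standard Gaussian entries. Let $v_1,v_2,\dots$ be orthonormal, where $v_i$ is a function of $Zv_1,\dots,Zv_{i-1}$ and of randomness independent of $Z$. Then, conditionally on the past, $Zv_i$ is a standard Gaussian vector.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $U^0=0$, because $U\mapsto U^0+T(U-U^0)$ is a Bellman operator with the same transitions. Let $d=C_1k$ for a large integer constant $C_1$. We may also assume $n=d+1$, by making any further states absorbing with zero reward.

Let the columns of $O\in\R^{n\times d}$ be an orthonormal basis of $\one^\perp$, and let $Z\in\R^{d\times d}$ be standard Gaussian. Define
\[
P=\frac1n\one\one^\top+\sigma OZO^\top,\qquad r=Oe_1,\qquad\sigma=\frac1{4n\sqrt{\ln n}},\qquad\rho=\gamma\sigma.
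\]
The entries of $OZO^\top$ are centered Gaussian with variance at most $1$. For large $C_1$, with probability at least $0.98$ they are all at most $4\sqrt{\ln n}$ in absolute value and $\|Z\|\le3\sqrt d$. Call such $Z$ \emph{valid}. For valid $Z$, the matrix $P$ is stochastic and $\rho\|Z\|\le1/2$. Hence $U^\star=O(I-\rho Z)^{-1}e_1$ is a fixed point with $0<\infn{U^\star}\le2$.

Run the method on the random operator $T$, extending its behavior arbitrarily to answers that no MDP could give. An evaluation at $x$ is determined by $ZO^\top x$ and known quantities. By Gram--Schmidt, there are adaptively chosen orthonormal vectors $v_1,\dots,v_{k+1}$ such that $Zv_1,\dots,Zv_k$ determine all answers and the output satisfies $O^\top U\in\spn\{v_1,\dots,v_{k+1}\}$. Put
\[
y_i=v_i-\rho Zv_i,\qquad\mathcal Y_i=\spn\{y_1,\dots,y_i\},\qquad D_i=\dist(e_1,\mathcal Y_i),
\]
so that $D_0=1$. Since $O^\top(TU-U)=e_1-(I-\rho Z)O^\top U$, we have $\infn{TU-U}\ge D_{k+1}/\sqrt n$.

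Project $e_1$ and $y_i$ onto $\mathcal Y_{i-1}^\perp$ and compute the area of their parallelogram in two ways. This gives
\[
D_i\,\dist(y_i,\mathcal Y_{i-1})=D_{i-1}\,\dist\big(y_i,\mathcal Y_{i-1}+\spn\{e_1\}\big).
\]
For valid $Z$, the distance on the left is at most $\|y_i\|\le3/2$. Without conditioning on validity, and given the past, the distance on the right is the norm of a Gaussian vector with covariance $\rho^2I$ in dimension at least $d-k-1\ge d/2$. A nonzero mean only makes this norm stochastically larger. So it is at least $\rho\sqrt d/2$ except with probability $e^{-cd}$.

For large $C_1$, with probability at least $0.95$ the matrix $Z$ is valid and $D_{k+1}\ge(\rho\sqrt d/3)^{k+1}$. In that case,
\[
\infn{TU-U}\ge\frac1{2\sqrt n}\left(\frac{\rho\sqrt d}3\right)^{k+1}\infn{U^\star}\ge\left(\frac{c\gamma}{\sqrt{k\ln k}}\right)^{k+2}\infn{U^\star}.
\]
By averaging, some valid $Z$ has this property with probability at least $0.95$ over the randomness of the method.
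\end{proof}

\section{Omitted proofs in Section~\ref{sec:apx}}\label{app:apx}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $\theta=1/(8KH)$ and $\sigma=\theta/(10n^2)$. With $Z\in\R^{n\times n}$ standard Gaussian, define
\[
P'=(1-\theta)P+\frac\theta n\one\one^\top+\sigma Z\Big(I-\frac1n\one\one^\top\Big).
\]
By Chebyshev's inequality and a union bound, with probability at least $0.99$ all entries of the last term are at most $\theta/n$ in absolute value. Then $P'$ is stochastic and $\infn{P'-P}\le2\theta$.

First consider an ideal run of the construction in Theorem~\ref{thm:model}, with $N=\lceil16\Lambda^2\rceil$ and exact products with $P'$. With probability at least $0.94$, it returns a stochastic $\hat P$ such that $E'=I-(I-\gamma P')(I-\gamma\hat P)^{-1}$ satisfies $\infn{(E')^j}\le K4^{-j}$ and $\infn{E-E'}\le2\theta H$. In the norm $\|v\|_*=\sup_j4^j\infn{(E')^jv}$, the operator $E$ then has norm at most $\frac14+2\theta HK=\frac12$. Hence
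\begin{equation}\label{eq:half}
\infn{E^j}\le K2^{-j}\qquad\text{for }j=0,1,\dots.
\end{equation}
This property involves only $\hat P$ and $P$.

We now simulate the ideal run. Since $P'\one=\one$, Gram--Schmidt reduces its $\poly(\ell)$ products to products with orthonormal vectors $v_i\perp\one$, at a cost of $n\poly(\ell)$ operations. Given the past, $P'v_i$ is Gaussian with mean $(1-\theta)Pv_i$ and covariance $\sigma^2I$. Inexact evaluations at $v_i$ and $0$ give $Pv_i+w_i$ with $\infn{w_i}\le6\zeta$. We draw a new standard Gaussian vector $g_i$ and answer $(1-\theta)(Pv_i+w_i)+\sigma g_i$. The two conditional laws differ by at most $\|w_i\|/\sigma\le6\sqrt n\zeta/\sigma$ in total variation. For $\zeta\le(nH)^{-C}$, these distances sum to at most $0.01$. So the simulated run returns a model that satisfies \eqref{eq:half} with probability at least $0.9$.

Finally, the residuals $e^j=TU^j-U^j$ of \eqref{eq:apx} satisfy $e^{j+1}=Ee^j-(I-E)\epsilon^j$. By \eqref{eq:half}, $\sum_{i\ge0}\infn{E^i(I-E)}\le3K$, which gives the claim.
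\end{proof}

\section{Limitations}

Our upper bounds concern policy evaluation on finite state spaces, and we claim no improvement for the Bellman optimality operator. The upper and lower bounds match in the leading term of the exponent when $n\ge Ck$ and $\ell=k^{o(1)}$. They do not determine the complexity at moderate accuracy beyond polylogarithmic factors. The powers of $\ell$ are large and have not been optimized. Theorem~\ref{thm:apx} allows errors in the evaluations, but the method's own arithmetic is assumed to be exact.

\end{document}
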